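# The Approximability of the SHAP Score under Distributional Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** When feature probabilities are known only up to intervals, the SHAP score of a feature also ranges over an interval. Cifuentes et al. proved that computing its endpoints exactly is NP-hard for decision trees. We strengthen this theorem and determine how well the endpoints can be approximated. For trees in which each feature labels at most two nodes, it is NP-hard to distinguish a maximum above $1-\varepsilon$ from one below $-1+\varepsilon$. This gap is optimal, since scores lie in $[-1,1]$. If each feature labels at most one node, the exact problem is still NP-complete, but additive error $\varepsilon$ is achievable in time $2^{O(\log^2(1/\varepsilon))}$ times a polynomial. This exponent is optimal under the Exponential Time Hypothesis. Finally, for arbitrary trees with $s$ leaves and probability intervals of radius $\delta$ bounded away from 0 and 1, the least error achievable in polynomial time is $\Theta(\min\{1,\delta^2\log s\})$, unless P = NP.

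## 1 Introduction

The SHAP score [13] explains a classification by distributing it among the features of the input. It is defined relative to a probability distribution, which in practice is only an estimate. Cifuentes, Bertossi, Pardal, Abriola, Martinez and Romero [3] proposed letting this distribution vary over a hyperrectangle of product distributions and reporting the resulting *SHAP interval*. Their main theorem states that comparing the upper endpoint with a threshold, a problem called REGION-MAX-SHAP, is NP-complete for decision trees.

That theorem leaves much room for useful algorithms. Its reduction tests the same features at many nodes and uses the full interval $[0,1]$ for the uncertain probabilities. The maxima it produces also tend to zero as the instances grow. It therefore does not exclude computing every SHAP interval to two decimal places in polynomial time.

In this work we show that no nontrivial constant error is achievable, even if every probability interval is short and every feature labels at most two nodes. We then settle the case in which no feature is repeated. For such trees, the largest acceptance probability is found by one bottom-up pass. The SHAP score behaves differently.

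**Example 1.** Let $M$ reject if $x=1$ or $y=1$. Otherwise, let it output $1-v$ if $z=0$, and $w$ if $z=1$. This is a tree with one node per feature. For the all-zero entity $e$, with $p_x=p_v=1$ and $p_w=3/4$, Proposition 1 below gives
$$Shap_{M,e,x}=\frac12-\frac{p_y}{6}+\frac{p_z(4-5p_y)}{48}.$$
The best choice of $p_z$ depends on the probability of $y$, which is tested above it. Subtrees thus cannot be optimized in isolation.

This dependence suffices for NP-hardness. However, the information that a subtree needs about its ancestors can be compressed, which leads to an approximation scheme.

**Related work.** For a single product distribution, SHAP scores of decision trees are computable in polynomial time [1, 21]; see [14] for other models and variants. Interval-valued scores have also been studied for imprecise predictions [20], and for uncertain leaf values with fixed routing probabilities [22]. For the problem considered here, the strongest earlier result we know of is that of [3].

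Interval probabilities are also the subject of credal models. The bottom-up pass mentioned above is familiar from credal sum-product networks [15], and dynamic programming with merged states gives a fully polynomial approximation scheme for credal networks of bounded treewidth and domain size [16].

Our proofs use several existing ideas:

- Owen's integral formula [18] underlies all our results.
- The gap reduction uses the conflict graph of Feige et al. [8], and groups equiprobable outcomes as in Elias's extractor [6].
- Symmetric intervals were used to encode PARTITION by Ferson et al. [9], in their work on the variance.
- Our compression lemma is an analogue, for a different class and norm, of the covers for sums of indicators in [4, 5].
- Our derivative estimates are in the spirit of the $\sqrt{\log s}$ bound of O'Donnell and Servedio [17].

**Our contributions.**

1. We prove NP-hardness with the optimal gap, $1-\varepsilon$ versus $-1+\varepsilon$, for read-twice trees of logarithmic depth (Theorem 4).
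2. We prove NP-completeness for read-once trees (Theorem 5), and extend the hardness to the other problems of [3] (Corollary 9).
3. We give an efficient polynomial-time approximation scheme for read-once trees, and a matching conditional lower bound (Theorems 6 and 7).
4. For narrow regions, we show that linearizing at the center is optimal among polynomial-time algorithms up to a constant factor, unless P = NP (Theorem 8).

**Organization.** Section 2 fixes notation and Section 3 defines the problems. Section 4 presents the results, with sketches of the longer proofs. Section 5 concludes. The Appendix gives a complete proof of every sketched result.

## 2 Preliminaries

Let $X$ be a set of $n$ features. An *entity* is a map $e:X\to\{0,1\}$, and a *classifier* $M$ assigns 0 (reject) or 1 (accept) to each entity. A vector $\mathbf p\in[0,1]^X$ describes the product distribution in which feature $y$ equals 1 with probability $p_y$. We write $F_M(\mathbf p)$ for the acceptance probability of $M$.

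For $S\subseteq X$, let $\phi_{M,e}(S)$ be the acceptance probability when the features in $S$ take their values from $e$ and the others are drawn from $\mathbf p$.

**Definition 1 (SHAP score).** The SHAP score of $x\in X$ is
$$Shap_{M,e,x}(\mathbf p)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi_{M,e}(S\cup\{x\})-\phi_{M,e}(S)\big).$$

By exchanging the two values of a feature where necessary, we assume throughout that $e$ is the all-zero entity.

Each internal node of a *decision tree* tests a feature and has a 0-child and a 1-child. No feature is tested twice on a path. The tree is *read-once*, or *read-twice*, if each feature labels at most one node, or at most two nodes, of the whole tree. A *list* is a sequence of nodes joined by 0-edges. The number of leaves is $s\ge2$, and logarithms are binary.

The Exponential Time Hypothesis (ETH) implies that 3-colorability of $n$-vertex graphs cannot be decided in time $2^{o(n)}$ [12].

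## 3 Approximating SHAP under Distributional Uncertainty

Following [3], an *uncertainty region* is a hyperrectangle $\mathcal I=\prod_{y\in X}[a_y,b_y]\subseteq[0,1]^X$ with rational endpoints. We call $y$ *fixed* if $a_y=b_y$, and *uncertain* otherwise.

**Definition 2 (SHAP interval).** The SHAP interval of $x$ is the image of $\mathcal I$ under $Shap_{M,e,x}$. Its upper endpoint is denoted by $\mathrm{Max}$.

> **Problem:** REGION-MAX-SHAP
>
> **Input:** $M$, $e$, $x$, $\mathcal I$ and a rational $q$.
>
> **Output:** Is $\mathrm{Max}\ge q$?

To *approximate $\mathrm{Max}$ within $\varepsilon$* is to output a number at distance at most $\varepsilon$ from it. Scores lie in $[-1,1]$, so answering 0 always achieves error 1. Complementing the leaves negates the score, so every result below has a counterpart for the lower endpoint.

Three further problems are defined in [3]:

- REGION-AMBIGUITY asks whether the score of $x$ takes both signs on $\mathcal I$.
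- REGION-IRRELEVANCY asks whether it vanishes somewhere on $\mathcal I$.
- FEATURE-DOMINANCE asks whether one given feature scores at least as high as another throughout $\mathcal I$.

The score is multilinear in $\mathbf p$, so its extrema are attained at vertices of $\mathcal I$. For decision trees, this places dominance in coNP and the other problems in NP [3].

## 4 Complexity Results

### 4.1 Preliminaries on decision trees

Let $M_b$ be the restriction of $M$ to $x=b$. For any classifier $T$, put
$$A_T(\mathbf p)=\int_0^1F_T(u\mathbf p)\,du.$$
Owen's formula [18] takes the following form.

**Proposition 1.** $Shap_{M,e,x}(\mathbf p)=p_x\big(A_{M_0}(\mathbf p)-A_{M_1}(\mathbf p)\big)$.

*Proof.* The difference in Definition 1 equals $p_x(\phi_{M_0,e}(S)-\phi_{M_1,e}(S))$, and its coefficient equals $\int_0^1(1-u)^{|S|}u^{n-1-|S|}du$. For fixed $u$, the integrand describes putting each feature of $X\setminus\{x\}$ into $S$ independently with probability $1-u$. Feature $y$ then equals 1 with probability $up_y$. ∎

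**Proposition 2.** Fix a product distribution and a tree with at most $s$ leaves. Suppose that internal node $v$ is reached with probability $\pi_v$, and then takes its 1-edge with probability $q_v$. Then
$$\sum_v\pi_v\,q_v(1-q_v)\le\tfrac14\log s.$$

*Proof.* By the chain rule, the entropy of the leaf reached is $\sum_v\pi_vH(q_v)$, where $H$ is binary entropy. It is at most $\log s$, and $H(q)\ge4q(1-q)$. ∎

Our reductions need to choose among $m$ alternatives uniformly for all $u$ at once.

**Proposition 3 (Selector).** Fix $\eta\in(0,1)$. For $m\ge2$, one can build in time $\mathrm{poly}(m)$ a complete read-once tree of depth $O(\log m)$, with features fixed at $1/2$, and disjoint *batches* of $m$ leaves each, such that under $u\mathbf p$:

1. leaves in the same batch are equally likely;
2. the probability $\rho(u)$ of ending in some batch is at least $1-\eta$ whenever $u\ge\eta$.

*Proof.* Take the least depth $\ell$ with $(\ell+1)m(1-\eta/2)^\ell\le\eta$. A leaf whose path has $w$ 1-edges has probability $(u/2)^w(1-u/2)^{\ell-w}\le(1-u/2)^\ell$. For each $w$, divide these leaves into batches, leaving fewer than $m$ over. ∎

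### 4.2 Complexity of REGION-MAX-SHAP

Our first theorem shows that answering 0 is an optimal approximation.

**Theorem 4.** Fix rationals $\varepsilon,\delta\in(0,1)$. It is NP-hard to distinguish between the following cases:

- the SHAP interval contains $[-1,1-\varepsilon]$;
- the SHAP interval is contained in $[-1,-1+\varepsilon]$.

This holds for read-twice decision trees of depth $\log s+O(1)$ in which every uncertain feature has interval $[0,\delta]$. In particular, approximating $\mathrm{Max}$ within any constant smaller than 1 is NP-hard.

*Sketch of the proof.* A selector picks a constraint of a gap constraint satisfaction instance, and the uncertain probabilities pick a way to satisfy it. Each pair of incompatible choices shares a private set of features. One choice needs a 1 in this set, while the other needs the whole set to be 0. Every batch gets its own copy of the instance, which keeps the number of conflicts per choice bounded. See Appendix A.1. ∎

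Exact hardness needs no repetition at all.

**Theorem 5.** REGION-MAX-SHAP is NP-complete for read-once decision trees. Moreover, for these trees it is NP-hard to distinguish a score that takes both signs on $\mathcal I$ from one that is negative throughout $\mathcal I$.

*Sketch of the proof.* Perturb the probabilities along a list by $\pm\eta a_i$, where the $a_i$ form a PARTITION instance. Fixed subtrees make the first-order effect integrate to zero. Up to an additive constant, the second-order effect is a negative multiple of $(\sum_i\pm a_i)^2$. See Appendix A.2. ∎

In contrast with Theorem 4, read-once trees admit arbitrarily good approximations.

**Theorem 6.** For read-once decision trees and $0<\varepsilon\le1/2$, $\mathrm{Max}$ can be approximated within $\varepsilon$ in deterministic time
$$2^{O(\log^2(1/\varepsilon))}\,\mathrm{poly}(L),$$
where $L$ is the input length. For arbitrary decision trees the same holds with an extra factor $2^t$, where $t$ counts the uncertain features other than $x$ that label more than one node.

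*Sketch of the proof.* A subtree depends on its ancestors only through the probability of reaching it, which is a real-rooted polynomial in $u$. Up to relative error $2^{-k}$, such a polynomial is described by a window, a scale, and $O(k)$ Taylor coefficients of $O(k)$ bits each. We run a dynamic program over these descriptions. By delaying the rounding at nodes with small probabilities, we can charge the total error to the entropy in Proposition 2. See Appendix A.3. ∎

The exponent cannot be improved.

**Theorem 7.** Under ETH, no algorithm approximates $\mathrm{Max}$ within $\varepsilon$ for read-once decision trees in time $2^{o(\log^2(1/\varepsilon))}\mathrm{poly}(L)$. In particular, time $\mathrm{poly}(L,1/\varepsilon)$ is impossible.

*Sketch of the proof.* A list stores a coloring of $k^2$ vertices in the $k$ roots of its reach polynomial, using $O(k)$ bits per root. The subtrees below the list read these roots and check the coloring. Both the size and the inverse precision are $2^{O(k)}$. See Appendix A.4. ∎

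### 4.3 Narrow uncertainty regions

Suppose that $\mathcal I$ has center $\mathbf c$ and that the interval of $y$ has radius $r_y$. The maximum of the linearized score is
$$\mathrm{Lin}=Shap_{M,e,x}(\mathbf c)+\sum_y r_y\,\big|\partial_yShap_{M,e,x}(\mathbf c)\big|.$$
By Proposition 1, it is computable in polynomial time for every decision tree.

**Theorem 8.**

(a) If $\mathcal I\subseteq[\kappa,1-\kappa]^X$ with $\kappa>0$, and all radii are at most $\delta$, then every decision tree with $s$ leaves satisfies
$$|\mathrm{Max}-\mathrm{Lin}|\le2(\delta/\kappa)^2\log s.$$

(b) There is an absolute constant $c>0$ with the following property. Let $\delta(s)\in(0,1/4]$ be any rational-valued function computable in time $\mathrm{poly}(s)$. It is NP-hard to approximate $\mathrm{Max}$ within $c\min\{1,\delta(s)^2\log s\}$ for trees with $s$ leaves, even if all intervals have center $1/2$ and radius at most $\delta(s)$.

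*Sketch of the proof.* For (a), Proposition 2 bounds the second derivative of the score. For (b), comparing two groups of $\Theta(\log s)$ features amplifies a bias $\delta$ to order $\min\{1,\delta\sqrt{\log s}\}$. Products of two such comparisons encode MAX-CUT. See Appendix A.5. ∎

Thus, for regions inside $[1/4,3/4]^X$, the optimal polynomial-time error is $\Theta(\min\{1,\delta^2\log s\})$ unless P = NP.

### 4.4 Related problems

**Corollary 9.** For read-once decision trees, REGION-AMBIGUITY and REGION-IRRELEVANCY are NP-complete, and FEATURE-DOMINANCE is coNP-complete. For read-twice trees, all three remain hard under the promise that one of the two cases of Theorem 4 holds.

*Proof.* Theorems 4 and 5 both separate a score taking both signs from a score that is always negative. By continuity, the former also takes the value 0. For dominance we add a dummy feature, as in [3]. By Proposition 1, its score is 0 and the score of $x$ is unchanged. It therefore dominates $x$ exactly in the always-negative case. ∎

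## 5 Conclusions

We have located the boundary of approximability for SHAP intervals of decision trees. With one occurrence per feature, the problem is NP-complete but has an approximation scheme, whose exponent is determined under ETH. With two occurrences, no nontrivial constant error is achievable unless P = NP. For narrow regions away from the boundary, linearization has the best possible order of error. The lower bounds also apply to deterministic and decomposable circuits, since decision trees convert to them in polynomial time.

We have not optimized constants, and our guarantees concern the worst case. The trees in Theorem 8(b) repeat features many times. It remains open whether read-twice trees have an approximation scheme when all probabilities are bounded away from 0 and 1.

## References

[1] M. Arenas, P. Barceló, L. Bertossi, M. Monet. On the complexity of SHAP-score-based explanations: tractability via knowledge compilation and non-approximability results. *JMLR*, 2023.

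[2] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

[3] S. Cifuentes, L. Bertossi, N. Pardal, S. Abriola, M. V. Martinez, M. Romero. The distributional uncertainty of the SHAP score in explainable machine learning. *ECAI*, 2024. arXiv:2401.12731.

[4] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. arXiv:1306.1265.

[5] I. Diakonikolas, D. M. Kane, A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. arXiv:1505.00662.

[6] P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.*, 1972.

[7] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.

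[9] S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpré, M. Aviles. Computing variance for interval data is NP-hard. *SIGACT News*, 2002.

[10] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[12] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[13] S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

[14] R. Marzouk, S. Bassan, G. Katz, C. de la Higuera. On the computational tractability of the (many) Shapley values. arXiv:2502.12295.

[15] D. Mauá, F. Cozman, D. Conaty, C. de Campos. Credal sum-product networks. *ISIPTA*, 2017.

[16] D. Mauá, C. de Campos, M. Zaffalon. A fully polynomial time approximation scheme for updating credal networks of bounded treewidth and number of variable states. *ISIPTA*, 2011.

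[17] R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.

[18] G. Owen. Multilinear extensions of games. *Management Science*, 1972.

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[20] L. Utkin, A. Konstantinov, K. Vishniakov. An imprecise SHAP as a tool for explaining the class probability distributions under limited training data. arXiv:2106.09111.

[21] G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *JAIR*, 2022.

[22] C. Zhu, V.-L. Nguyen, M.-H. Masson, S. Destercke. Interval-valued SHAP in tree-based models. arXiv:2610.11953.

## A Appendix

Auxiliary symbols are local to each subsection.

### A.1 Complete proof of Theorem 4

We use the following standard consequence of the PCP theorem and parallel repetition [2, 19]; see [7, Section 2] for the bounded-occurrence construction. For every $\eta>0$ there is a constant $D$ such that the following problem is NP-hard. The input consists of $m$ constraints, each on two variables, over an alphabet of size at most $D$, with each variable in at most $D$ constraints. One must distinguish satisfiable instances from those in which every assignment satisfies at most $\eta m$ constraints.

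Put $\eta=\varepsilon/6$, and choose a constant $k$ with
$$(1+2D^3k)(1-\eta\delta)^k\le\eta.$$

**Constraint trees.** We build trees $T_1,\dots,T_m$ whose features all have interval $[0,\delta]$. An *option* of constraint $j$ is an assignment to its two variables that satisfies it.

The tree $T_j$ begins with a list containing $k$ fresh *entry features* for each option. It rejects if all of them are 0. The 1-child of each entry node is the root of a subtree, called a *slot* of that option.

For slots $\sigma$ in $T_i$ and $\tau$ in $T_j$, write $\sigma\prec\tau$ if $i<j$ and their options disagree on a common variable. Each slot is in at most $2D^3k$ such pairs. A slot $\sigma$ has two consecutive parts.

1. A list tests all features of the sets $Y_{\sigma',\sigma}$ with $\sigma'\prec\sigma$, which are defined in the next item. It rejects if any of them is 1.
2. There is then one *stage* for each $\tau$ with $\sigma\prec\tau$. A stage is a list of $k$ fresh features, and rejects if all are 0. Each of its 1-children carries its own copy of the remaining stages, on fresh features. When no stages remain, the slot accepts. The set $Y_{\sigma,\tau}$ consists of the features in all copies of the stage for $\tau$.

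The size of each $T_j$ is bounded in terms of $D$ and $k$. Entry features occur once. Every other feature occurs twice, in two different trees.

**Soundness.** Fix values for all features. If $\sigma\prec\tau$, then $\sigma$ accepts only if some feature in $Y_{\sigma,\tau}$ is 1, while $\tau$ accepts only if all of them are 0. The options through which the trees accept are therefore pairwise consistent, and extend to one assignment. In the unsatisfiable case, at most $\eta m$ trees accept. Taking expectations,
$$\frac1m\sum_jF_{T_j}(u\mathbf p)\le\eta\qquad\text{for all }u,\mathbf p.\tag{1}$$

**Completeness.** A satisfying assignment selects one option per constraint. For every slot $\sigma$ of a selected option, give probability $\delta$ to its entry feature and to all features in the sets $Y_{\sigma,\tau}$. Give probability 0 to all other features.

Only slots of selected options can be entered. Their first parts are passed with certainty, because selected options do not conflict. Under $u\mathbf p$, the entry list and each stage reached reject with probability $(1-u\delta)^k$. A union bound gives
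$$F_{T_j}(u\mathbf p)\ge1-\eta\qquad\text{for }u\ge\eta.\tag{2}$$

**The classifier.** Take the selector of Proposition 3. For every batch, attach a fresh copy of the whole family $T_1,\dots,T_m$ to its $m$ leaves. Let the other leaves reject, and call the result $T$.

Leaves within a batch are equally likely. So (1) gives $\max A_T\le\eta$ in the unsatisfiable case, and (2) gives $\max A_T\ge(1-\eta)^3\ge1-3\eta$ in the satisfiable case. In both cases, $A_T=0$ when all uncertain probabilities are 0.

Let $T'$ be a copy of $T$ on disjoint features. The tree $M$ first tests $x$, which is fixed at 1. It runs $T$ if $x=0$, and the complement of $T'$ if $x=1$. By Proposition 1,
$$Shap_{M,e,x}=A_T+A_{T'}-1.$$
The SHAP interval is therefore $[-1,\,2\max A_T-1]$, which gives the required gap. The tree is read-twice and has polynomial size. Its depth exceeds that of the complete selector tree by a constant, and is thus at most $\log s+O(1)$. ∎

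### A.2 Complete proof of Theorem 5

For a polynomial $V$, let $|V|$ be the sum of the absolute values of its coefficients.

A *weighted tree* is a read-once tree with an uncertainty region, whose leaves $\lambda$ carry rational polynomials $V_\lambda$. If $R_\lambda(u)$ is the probability of reaching $\lambda$ under $u\mathbf p$, its value is
$$\mathrm{val}(\mathbf p)=\sum_\lambda\int_0^1R_\lambda(u)\,uV_\lambda(u)\,du.$$

**Proposition 10.** Suppose that all $V_\lambda$ have degree at most $d$, and let $\gamma>0$ be rational with $\gamma|V_\lambda|\le1/2$ for all $\lambda$. In time polynomial in $2^d$ and the input length, one can build a read-once decision tree $T$, adding only fixed features, such that $A_T=1/4+\gamma\,\mathrm{val}$.

*Proof.* Write $V_\lambda=\sum_{w=0}^d\alpha_w\binom dwu^w(1-u)^{d-w}$. In this basis, $u^i$ has coefficients $\binom wi/\binom di\in[0,1]$. Hence $|\alpha_w|\le|V_\lambda|$.

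Replace $\lambda$ by a complete tree of depth $d$, with a fresh feature fixed at 1 at each node. After a path with $w$ 1-edges, output the value of a fresh feature fixed at $1/2+\gamma\alpha_w$. Under $u\mathbf p$, this subtree accepts with probability $u/2+\gamma uV_\lambda(u)$. Now use $\sum_\lambda R_\lambda=1$ and integrate. ∎

*Proof of Theorem 5.* Membership in NP is proved in [3]. We reduce from PARTITION [10]: given positive integers $a_1,\dots,a_n$ with $n\ge2$, decide whether $\sum_i\sigma_ia_i=0$ for some $\sigma\in\{\pm1\}^n$.

Put $w(u)=u^2(1-u/2)^{n-1}$, and define
$$\theta=\frac{\int_0^1u\,w(u)\,du}{\int_0^1w(u)\,du},\qquad I_j=\int_0^1u^{j+1}(1-u/2)^{n-j}(\theta-u)\,du\quad(0\le j\le n).$$
These rationals are computable in polynomial time. We have $0<\theta<1$, $|I_j|\le1$ and $I_1=0$. Since $g(u)=u/(1-u/2)$ is strictly increasing,
$$\nu:=-I_2=\int_0^1w(u)\big(g(u)-g(\theta)\big)(u-\theta)\,du>0.$$
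Let $a=\sum_ia_i$ and $\eta=\nu/(8a^3)$.

The weighted tree is a list of $n$ features with intervals $[1/2-\eta a_i,\,1/2+\eta a_i]$. Its 1-children carry the polynomial 0, and its last 0-child carries $\theta-u$.

Consider the vertex $p_i=1/2+h_i$, where $h_i=\eta\sigma_ia_i$. Expanding $\prod_i(1-u/2-uh_i)$ gives
$$\mathrm{val}=\sum_{j=0}^n(-1)^jI_j\,e_j(\mathbf h),$$
where $e_j$ is the $j$-th elementary symmetric polynomial. The terms with $j\ge3$ have total absolute value at most
$$\sum_{j\ge3}(\eta a)^j/j!\le(\eta a)^3=\nu\eta^2/8.$$
Also $2e_2(\mathbf h)=\eta^2\big((\sum_i\sigma_ia_i)^2-\sum_ia_i^2\big)$. Set
$$Z=I_0+\frac{\nu\eta^2}{2}\sum_ia_i^2-\frac{\nu\eta^2}{4}.$$
Then $\mathrm{val}-Z$ is within $\nu\eta^2/8$ of
$$\frac{\nu\eta^2}{4}\Big(1-2\big(\textstyle\sum_i\sigma_ia_i\big)^2\Big).$$
It is thus positive at vertices that give a partition, and negative at all other vertices.

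Apply Proposition 10 with $d=1$ and $\gamma=1/8$ to obtain $T$. Since $|Z|\le2$, the number $q=1/4+Z/8$ lies in $[0,1/2]$. Let $M$ test $x$, fixed at 1. If $x=0$ it runs $T$, and otherwise it outputs a fresh feature fixed at $2q$. By Proposition 1,
$$Shap_{M,e,x}=A_T-q=(\mathrm{val}-Z)/8.$$
The score is negative at $\sigma=(1,\dots,1)$. Hence it takes both signs if a partition exists. Otherwise it is negative at every vertex, and so throughout $\mathcal I$. ∎

### A.3 Complete proof of Theorem 6

We achieve error $10\varepsilon$ when $\varepsilon\le1/4$ is a power of two. This suffices after rescaling.

**Preprocessing.** Enumerate the $2^t$ choices of endpoints for the repeated uncertain features other than $x$. They are now fixed. Give each node that tests a fixed feature other than $x$ its own copy of that feature. This preserves all leaf probabilities.

Replace each node that tests $x$ by a fair coin, independent of $u$. For a leaf $\lambda$ with label $b$, let $c_\lambda=b$ if its path has $x=0$, let $c_\lambda=-b$ if its path has $x=1$, and let $c_\lambda=0$ otherwise. With $R_\lambda(u)$ the probability of reaching $\lambda$ in the modified tree, Proposition 1 becomes
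$$Shap_{M,e,x}(\mathbf p)=2p_x\int_0^1\sum_\lambda c_\lambda R_\lambda(u)\,du.$$
The integral does not involve $p_x$, and $p_x\ge0$. It therefore suffices to approximate the maximum of the integral within $5\varepsilon$ and try both endpoints for $p_x$.

Every ordinary node $v$ now has its own parameter $p_v$, and takes its 1-edge with probability $up_v$. For coin nodes we put $p_v=1$, although both of their edges have probability $1/2$.

Let $N=s/\varepsilon$ and $U=[\varepsilon,1-\varepsilon]$. Round all interval endpoints to multiples of $1/N$. Each partial derivative of the integral is at most 2 in absolute value, so this costs at most $2\varepsilon$. Restricting the integral to $U$ costs another $2\varepsilon$. Call the resulting objective $G(\mathbf p)$, and write $\|f\|=\int_U|f|$. It remains to approximate $\max G$ within $\varepsilon$.

**Compression.** Let $\mathcal R$ be the set of products of at most $s$ factors of the form $1/2$, $up$ or $1-up$, where each $p\in[0,1]$ is a multiple of $1/N$.

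**Proposition 11.** For each integer $k\ge3$ there is a *signature* map on $\mathcal R$, computable in time $\mathrm{poly}(N,k)$ and taking at most $\mathrm{poly}(N)\,2^{O(k^2)}$ values, such that any $R,R'$ with equal signatures satisfy $\|R-R'\|\le8\cdot2^{-k}\|R\|$.

*Proof.* Put $\theta=2^{-k}$, and give the zero polynomial its own signature. Any other $R\in\mathcal R$ is positive and log-concave on $U$, where it satisfies
$$(\varepsilon/N)^s\le R\le1,\qquad|(\ln R)'|\le s/\varepsilon=N.$$
Consider the grid of multiples of $1/(2N)$ in $U$. Within one cell, $R$ varies by a factor less than 2.

Let $R^*=R(u^*)$ be the largest value on the grid. Let $\alpha$ and $\beta$ be the first and last grid points with $R\ge\theta R^*$. The neighbors of $u^*$ qualify, so $\alpha<\beta$. By log-concavity and the bound within cells,
$$\theta R^*\le R\le2R^*\quad\text{on }[\alpha,\beta].\tag{3}$$

If $\beta<1-\varepsilon$, then $R(\beta)<2\theta R^*$, and so $\beta>u^*$. Log-concavity gives $R(u+\beta-u^*)\le2\theta R(u)$ whenever $u\ge u^*$ and both arguments lie in $U$. Thus $\int_\beta^{1-\varepsilon}R\le2\theta\int_{u^*}^{1-\varepsilon}R$. Together with the symmetric bound on the left, this yields
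$$\int_{U\setminus[\alpha,\beta]}R\le2\theta\|R\|.\tag{4}$$

Rescale the window by writing
$$P(z)=R\Big(\frac{\alpha+\beta}2+\frac{\beta-\alpha}2z\Big)=P(0)\prod_i(1+\zeta_iz)=\sum_jb_jz^j.$$
The $\zeta_i$ are real, and $|\zeta_i|<1$ because $P$ has no root in $[-1,1]$. Put $\Lambda=\ln(2/\theta)$. By (3), both products $\prod_i(1\pm\zeta_i)$ are at least $e^{-\Lambda}$. Applying $1+y\le e^y$ to each of them, and to $\prod_i(1-\zeta_i^2)$, gives
$$\Big|\sum_i\zeta_i\Big|\le\Lambda,\qquad\sum_i\zeta_i^2\le2\Lambda.$$

For complex $y$ we have $|1+y|\le\exp(\mathrm{Re}\,y+|y|^2/2)$. Hence $|P(z)|\le2R^*e^{6\Lambda}$ on $|z|=2$. Let $\omega$ be the power of two with $\omega\le R^*<2\omega$. Cauchy's estimate gives
$$|b_j|\le\omega\,2^{6k+8-j}.\tag{5}$$

Put $K=8k+10$. The signature consists of $\alpha,\beta,\omega$ and the integers $\lfloor Kb_j/(\theta^2\omega)\rfloor$ for $j<K$. There are $\mathrm{poly}(N)$ choices for the first three entries. By (5), there are $2^{O(k)}$ choices for each of the others.

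Suppose that $R$ and $R'$ share a signature. On $[\alpha,\beta]$, the first $K$ coefficients contribute at most $\theta^2\omega$ to $|R-R'|$. By (5), the two tails together contribute at most $\theta^2\omega$. So $|R-R'|\le2\theta R$ there, by (3). Applying (4) to both polynomials,
$$\|R-R'\|\le4\theta\|R\|+2\theta\|R'\|\le6\theta\|R\|+2\theta\|R-R'\|.$$
The claim follows since $\theta\le1/8$. ∎

**The algorithm.** Put $B=\lceil\log s\rceil/\varepsilon$ and $\tau=\varepsilon/(8B)$. Use Proposition 11 with the least $k$ such that $8\cdot2^{-k}\le\tau^2$.

A *state* is a pair $(Q,\sigma)$, where $Q\in\mathcal R$ and $\sigma\in[0,\tau)$ is a multiple of $1/N$. It stands for the polynomial $\widetilde R(u)=Q(u)(1-u\sigma)$. The root has the single state $(1,0)$.

We generate states top-down. Consider a state $(Q,\sigma)$ at $v$, an endpoint choice for $p_v$, and a child $w$ whose edge has probability $f_w(u)$.

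- If $w$ is the 0-child and $\sigma+p_v<\tau$, the successor is $(Q,\sigma+p_v)$. We call this step *lazy*. It never occurs at a coin node.
- Otherwise, the successor is $(Q',0)$. Here $Q'$ is the first polynomial submitted at $w$ that has the signature of $f_w\widetilde R$, where $f_w\widetilde R$ itself counts as submitted.

By induction, the polynomial of a state has at most as many factors as the depth of its node. So all these polynomials lie in $\mathcal R$. The first component of a state at $w$ is either 1 or a representative stored at $w$ or at an ancestor. There are therefore $\mathrm{poly}(N)\,2^{O(k^2)}$ states.

Each vertex $\mathbf p$ of the region determines one state at every node $v$, with polynomial $\widetilde R_v$. Define
$$\widetilde G(\mathbf p)=\sum_\lambda c_\lambda\int_U\widetilde R_\lambda.$$
Disjoint subtrees have disjoint parameters, so $\max\widetilde G$ can be computed exactly bottom-up. The value of a state at a leaf is $c_\lambda\int_U\widetilde R$. The value of a state at an internal node is the maximum, over the endpoint choices, of the sum of the values of its two successors.

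We have $k=O(\log(1/\varepsilon)+\log\log s)$ and $2^{O((\log\log s)^2)}=O(s)$. All numbers have polynomial length, so the running time is as claimed.

**The error.** Fix a vertex $\mathbf p$. For a node $w$ with parent $v$, put $E_w=\widetilde R_w-f_w\widetilde R_v$. Put $E_{\rm root}=1$ and $\mathcal E=\sum_{w\ne{\rm root}}\|E_w\|$.

Let $\pi_{w,v}(u)$ be the probability of reaching $v$ when starting at $w$. Then
$$\widetilde R_v=\sum_wE_w\,\pi_{w,v}.\tag{6}$$
The root term is the true reach probability, and $\sum_\lambda\pi_{w,\lambda}=1$. Hence $|\widetilde G-G|\le\mathcal E$.

For $u\in U$, the probability $q_v$ of the 1-edge satisfies $q_v(1-q_v)\ge\varepsilon p_v/2$, including at coin nodes. Proposition 2, applied to the subtree at $w$, gives $\sum_vp_v\pi_{w,v}(u)\le B$, where $v$ ranges over internal nodes. With (6), this yields
$$\sum_vp_v\|\widetilde R_v\|\le B(1+\mathcal E).\tag{7}$$

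We now bound the error on each edge from $v$ to $w$.

1. On a 1-edge, $f_w\le p_v$. So $\|E_w\|\le\tau^2p_v\|\widetilde R_v\|$.
2. On a lazy edge, $|E_w|=Qu^2\sigma p_v\le2\tau p_v\widetilde R_v$.
3. On a non-lazy 0-edge, let $v_1,\dots,v_r=v$ be the maximal chain of nodes joined by lazy edges and ending at $v$. The state at $v_1$ has $\sigma=0$, so $\sum_ip_{v_i}\ge\tau$. Also $\widetilde R_{v_i}\ge\widetilde R_v\ge0$. Thus
$$\|E_w\|\le\tau^2\|\widetilde R_v\|\le\tau\sum_ip_{v_i}\|\widetilde R_{v_i}\|.$$

The chains in the third case are pairwise disjoint. Summing over all edges and using (7),
$$\mathcal E\le4\tau B(1+\mathcal E)=\frac\varepsilon2(1+\mathcal E).$$
Therefore $\mathcal E\le\varepsilon$ at every vertex, and $|\max\widetilde G-\max G|\le\varepsilon$. ∎

### A.4 Complete proof of Theorem 7

We use the weighted trees of Appendix A.2. Their leaves can apply any linear functional to a reach polynomial of low degree.

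**Proposition 12.** Let $\psi$ be a rational linear functional on polynomials of degree at most $d$. One can compute in polynomial time a polynomial $V[\psi]$ of degree at most $d$ such that
$$\int_0^1Q(u)\,uV[\psi](u)\,du=\psi(Q)\quad\text{whenever }\deg Q\le d,$$
and $|V[\psi]|\le2^{O(d)}\max_{i\le d}|\psi(u^i)|$.

*Proof.* The form $\int_0^1uQV$ is an inner product, so $V=V[\psi]$ is the solution of a nonsingular rational linear system. The orthonormal Legendre polynomials on $[0,1]$ of degree at most $d+1$ have coefficients bounded by $2^{O(d)}$. Expanding $uV$ in that basis gives
$$|V|^2\le2^{O(d)}\int_0^1u^2V^2\le2^{O(d)}\psi(V)\le2^{O(d)}|V|\max_i|\psi(u^i)|.\qquad∎$$

They can also detect a degree that is too high. Define
$$P_j(u)=\frac1{j!\,u^2}\frac{d^j}{du^j}\big[u^{j+2}(1-u)^j\big].$$
This is a polynomial of degree $j$ with $|P_j|\le2^{O(j)}$.

**Proposition 13.** Let $j\ge1$ and $R(u)=\prod_{i=1}^a(1-ub_i)$, with all $b_i\in[1/4,1/2]$. Then $\int_0^1R\,u^2P_j$ is zero if $a<j$, and is at least $(32e)^{-j}(4a)^{-3}$ if $a\ge j$.

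*Proof.* Integrate by parts $j$ times. The boundary terms vanish, leaving
$$\int_0^1u^{j+2}(1-u)^j\sum_{|J|=j}\ \prod_{i\in J}b_i\prod_{i\notin J}(1-ub_i)\,du.$$
If $a<j$, the sum is empty. Otherwise it is at least $(a/j)^j4^{-j}e^{-ua}$. Restrict the integral to $[j/(4a),\,j/(2a)]\subseteq[0,1/2]$. On this interval, $(ua/j)^j\ge4^{-j}$, $e^{-ua}\ge e^{-j}$ and $(1-u)^j\ge2^{-j}$. Both $u$ and the length of the interval are at least $1/(4a)$. ∎

*Proof of Theorem 7.* Take a graph with $k^2$ vertices, where $k\ge2$, adding isolated vertices if necessary.

**Rewriting 3-colorability.** Split the vertices into $k$ blocks of size $k$. Put $N=3^k$, and encode a coloring of block $j$ by $t_j\in\{0,\dots,N-1\}$.

For $i<j$, let $g_{ij}(t_i+Nt_j)$ be 0 if the union of blocks $i$ and $j$ is properly colored, and $-1$ otherwise. Let $f(\mathbf t)$ be the sum of these terms. Then $\max f=0$ if the graph is 3-colorable, and $\max f\le-1$ otherwise.

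With $z=t_i+Nt_j$, we have
$$g_{ij}(z)=\big(g_{ij}(z)+z^2\big)+(t_i-Nt_j)^2-2t_i^2-2N^2t_j^2.$$
The first two terms are functions of $z$ and of $t_i-Nt_j$, respectively, with nonnegative second differences. On an integer interval, a function of $z$ with second differences $\Delta_a\ge0$ is an affine function plus $\sum_a\max\{0,\Delta_a(z-a)\}$. Padding with zero terms, we obtain in time $2^{O(k)}$ a representation
$$f(\mathbf t)=\sum_{j=1}^kf_j(t_j)+\sum_{h=1}^{2^\ell}\max\Big\{0,\ a_{h0}+\sum_{j=1}^ka_{hj}t_j\Big\}.\tag{8}$$
Here $\ell=O(k)$, and all $a_{hj}$ and $f_j(t)$ are integers of absolute value at most $2^{O(k)}$.

**The tree.** We use positive parameters $\Omega_1$, $\eta\le1/(4N)$ and $\Omega_2$, chosen below in this order. Put
$$r_j=2+\frac jk,\qquad b_{j,t}=\frac{1-\eta t}{r_j}\in\Big[\frac14,\frac12\Big],\qquad D_j=\prod_{i\ne j}\Big(1-\frac{r_j}{r_i}\Big).$$
Note that $|D_j|\ge(j-1)!\,(k-j)!/(3k)^{k-1}\ge2^{-O(k)}$.

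The tree begins with a list of $kN$ nodes $(j,t)$, ordered by the block $j$. Node $(j,t)$ has interval $[0,b_{j,t}]$, and its 1-child is a leaf $\lambda_{j,t}$.

The list is followed by a complete read-once tree of depth $\ell$ with features fixed at 1. Its $h$-th path has probability $\pi_h(u)=u^{w_h}(1-u)^{\ell-w_h}$, where $w_h$ counts its 1-edges. This path ends in a *switch*, which is a fresh feature with interval $[0,1]$. The 0-child of the switch is a leaf carrying 0, and its 1-child is a leaf $\lambda_h$.

Let $d=k+\ell+1$, and write $[u^i]Q$ for the coefficient of $u^i$ in $Q$. Define
$$\psi_{j,t}(Q)=\big(\Omega_1(k+1-j)+\eta f_j(t)\big)\frac{[u]Q}{b_{j,t}},$$
$$\psi_h(Q)=\eta a_{h0}\,[u^{w_h+1}]Q+\sum_ja_{hj}\frac{Q(r_j)}{r_j\,\pi_h(r_j)\,D_j}.$$
Leaf $\lambda_{j,t}$ carries $V[\psi_{j,t}]-\Omega_2P_j$, and leaf $\lambda_h$ carries $V[\psi_h]$.

**Its value.** The value is multilinear, so we need only consider vertices of the region. Call $(j,t)$ *active* if its probability is $b_{j,t}$, and call a switch *on* if its probability is 1. Let $R$ be the product of $1-ub_{j,t}$ over all active nodes. Let $R_{j,t}$ be the corresponding product over the active nodes preceding $(j,t)$.

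The reach polynomial of $\lambda_{j,t}$ is $ub_{j,t}R_{j,t}$ if the node is active, and 0 otherwise. That of $\lambda_h$ is $u\pi_hR$ if its switch is on, and 0 otherwise.

Call the vertex *overfull* if some active node in a block $j$ is preceded by at least $j$ active nodes.

Suppose first that the vertex is not overfull. Then the $i$-th active node lies in a block $j\ge i$. So at most $k$ nodes are active, and all reach polynomials have degree at most $d$. The terms $P_j$ contribute 0 by Proposition 13. Proposition 12 gives
$$\mathrm{val}=\Omega_1\sum_{(j,t)\text{ active}}(k+1-j)+\Phi,$$
where
$$\Phi=\eta\sum_{(j,t)\text{ active}}f_j(t)+\sum_{h\text{ on}}\Big(\eta a_{h0}+\sum_ja_{hj}\frac{R(r_j)}{D_j}\Big).$$
Every factor of $R(r_j)$ has absolute value at most 1. Thus $|\Phi|\le C_1$ for some $C_1=2^{O(k)}$ independent of the three parameters. Set $\Omega_1=C_1+1$ and $Z=\Omega_1k(k+1)/2$.

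The sum multiplying $\Omega_1$ is an integer that is at most $k(k+1)/2$. Equality holds exactly when each block has one active node. In all other cases, $\mathrm{val}\le Z-1$.

If the active nodes are $(1,t_1),\dots,(k,t_k)$, then
$$R(r_j)=\eta t_j\prod_{i\ne j}\Big(1-\frac{r_j}{r_i}+\eta t_i\frac{r_j}{r_i}\Big).$$
Each factor in this product differs by at most $2\eta N$ from the corresponding factor of $D_j$, and both have absolute value at most 1. So
$$|R(r_j)/D_j-\eta t_j|\le2kN^2\eta^2/|D_j|.$$
The switches can be set independently. By (8), their best setting gives a value within $C_2\eta^2$ of $Z+\eta f(\mathbf t)$, where $C_2=2^{O(k)}$ is independent of $\eta$. Set $\eta=1/(4\max\{C_2,N\})$. The deviation is then at most $\eta/4$.

Now suppose that the vertex is overfull. Since $|r_j\pi_h(r_j)|\ge1$, Proposition 12 bounds every $|V[\psi]|$ by some $C_3=2^{O(k)}$ independent of $\Omega_2$. The leaf probabilities sum to 1, so these polynomials contribute at most $C_3$ in total.

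By Proposition 13, no term $-\Omega_2P_j$ contributes positively. At most $kN$ nodes are active, so the term of a node witnessing overfullness contributes at most $-\Omega_2(32e)^{-k}(4kN)^{-3}/4$. A suitable $\Omega_2=2^{O(k)}$ therefore ensures $\mathrm{val}\le Z-1$.

**Conclusion.** We have shown that
$$\max\mathrm{val}\ge Z-\eta/4\ \text{ if the graph is 3-colorable},\qquad\max\mathrm{val}\le Z-3\eta/4\ \text{ otherwise}.$$
Each of $C_1,C_2,C_3,\Omega_2$ can be taken to be $2^{Ck}$ for its own absolute integer constant $C$, so the construction is effective.

Apply Proposition 10 with $\gamma=2^{-O(k)}$ to obtain $T$. Let $M$ test $x$, fixed at 1, rejecting if $x=1$ and running $T$ otherwise. Then $\mathrm{Max}=1/4+\gamma\max\mathrm{val}$.

This read-once instance is built in time $2^{O(k)}$. Approximating $\mathrm{Max}$ within $\varepsilon=\gamma\eta/8=2^{-\Theta(k)}$ decides 3-colorability. An algorithm as in the statement would do so in time $2^{o(k^2)}$, contradicting ETH. ∎

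### A.5 Complete proof of Theorem 8

**Part (a).** Put $J=(\delta/\kappa)^2\log s$. Fix a tree $T$ with at most $s$ leaves, a point $\mathbf p\in\mathcal I$, a number $u\in(0,1]$, and a direction $\mathbf h$ with all $|h_y|\le\delta$. Let $g(t)=F_T(u(\mathbf p+t\mathbf h))$.

Follow a random path under $u\mathbf p$. When it tests $y$, put $\xi_y=h_y/p_y$ if the answer is 1, and $\xi_y=-uh_y/(1-up_y)$ otherwise. Passing from $\mathbf p$ to $\mathbf p+t\mathbf h$ multiplies the probability of the path by $\prod_y(1+t\xi_y)$. Hence, with sums taken along the path,
$$g'(0)=\mathbb E\Big[T\sum\xi_y\Big],\qquad g''(0)=\mathbb E\Big[T\Big(\sum\xi_y\Big)^2\Big]-\mathbb E\Big[T\sum\xi_y^2\Big].$$

Let $q=up_y$. Given the past, $\xi_y$ has mean 0 and variance
$$\frac{q(1-q)\,h_y^2}{p_y^2(1-q)^2}\le4(\delta/\kappa)^2q(1-q),$$
because $p_y(1-q)\ge p_y(1-p_y)\ge\kappa/2$. Orthogonality of martingale differences and Proposition 2 give
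$$\mathbb E\Big(\sum\xi_y\Big)^2=\mathbb E\sum\xi_y^2\le J.$$
Therefore $|g'(0)|\le\sqrt J$ and $|g''(0)|\le J$.

Apply this to $M_0$ and $M_1$ in Proposition 1. Throughout $\mathcal I$, the second derivative of the score in direction $\mathbf h$ has absolute value at most $4\delta\sqrt J+2J$. This is at most $4J$, since $\delta\le\sqrt J/2$. By Taylor's theorem, the score differs from its linearization at $\mathbf c$ by at most $2J$ on $\mathcal I$. Their maxima thus differ by at most $2J$.

**Part (b).** Take a graph with $m\ge2$ edges and maximum cut size $C$. By [11], and since $C\ge m/2$, it is NP-hard to approximate $C/m$ within some absolute additive constant $c_0>0$.

Take the selector of Proposition 3 with $\eta=1/2$, and let $\ell$ be its depth. For each graph vertex $i$, introduce features $y_{i,a}$ and $y'_{i,a}$ for $1\le a\le\ell$. Put $W_i=\sum_a(y_{i,a}-y'_{i,a})$.

The tree $M$ tests $x$, fixed at $1/2$, and then runs the selector. Leaves outside the batches reject. At the $j$-th leaf of a batch, it reads the $4\ell$ features of the endpoints $i,i'$ of the $j$-th edge. If $x=0$, it accepts exactly when $W_iW_{i'}<0$. If $x=1$, it accepts exactly when $W_iW_{i'}>0$.

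The tree has $s\le2^{5\ell+1}=\mathrm{poly}(m)$ leaves. Put $\delta=\delta(s)$, and give the features $y_{i,a},y'_{i,a}$ the interval $[1/2-\delta,1/2+\delta]$.

Let $\mu_i(u)=\mathbb E\,\mathrm{sign}(W_i)$ under $u\mathbf p$, where $\mathrm{sign}(0)=0$. Proposition 1 gives
$$Shap_{M,e,x}(\mathbf p)=-\frac1{2m}\int_0^1\rho(u)\sum_{\{i,i'\}\text{ edge}}\mu_i(u)\,\mu_{i'}(u)\,du.$$
By monotonicity, $\mu_i(u)$ is maximized for all $u$ at once by giving probability $1/2+\delta$ to every $y_{i,a}$ and $1/2-\delta$ to every $y'_{i,a}$. Call this maximum $\beta(u)$. The opposite choice gives the minimum $-\beta(u)$.

The multilinear form $-\sum\mu_i\mu_{i'}$, subject to $|\mu_i|\le\beta$, has maximum $\beta^2(2C-m)$. One maximum cut attains this for every $u$. Hence
$$\mathrm{Max}=\Gamma\Big(\frac Cm-\frac12\Big),\qquad\Gamma=\int_0^1\rho(u)\beta(u)^2\,du.\tag{9}$$
The rational $\Gamma$ is computable in polynomial time.

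It remains to bound $\Gamma$ from below. Fix $u\in[1/2,1]$, and let $W=W_i$ under the maximizing choice. The two probabilities $q_\pm=u(1/2\pm\delta)$ lie in $[1/8,3/4]$. Exchanging the two groups of features shows that, for $1\le w\le\ell$,
$$\frac{\Pr(W=w)}{\Pr(W=-w)}=\Big(\frac{q_+(1-q_-)}{q_-(1-q_+)}\Big)^w\ge e^{4\delta w}.$$
Consequently $\beta(u)\ge\mathbb E\tanh(2\delta|W|)$.

The variance $\sigma^2$ of $W$ is at least $\ell/5$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le8\sigma^4$, and so $\mathbb EW^4\le64(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives $\Pr(W^2\ge\ell/10)\ge1/256$. Thus
$$\beta(u)\ge\frac1{256}\tanh\big(2\delta\sqrt{\ell/10}\big).$$

We have $\rho(u)\ge1/2$ on $[1/2,1]$, and $\log s\le6\ell$. It follows that $\Gamma\ge c_1\min\{1,\delta^2\log s\}$ for an absolute constant $c_1>0$. By (9), approximating $\mathrm{Max}$ within $c_0c_1\min\{1,\delta^2\log s\}$ approximates $C/m$ within $c_0$, which is NP-hard. ∎
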